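# No Coding Gain for Optical Neurons: Averaging Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise in an Optical Neural Network (ONN) can be suppressed by copying and averaging, at the price of four times more light for each additional bit of precision. In communication, coding turns such an exponential price into a linear one. We prove that it cannot do so for a neuron with large fan-in.

Consider a neuron with $d$ inputs, implemented by passive linear optics with Gaussian readout noise of variance $\sigma^2$. Weights and inputs may both be encoded by arbitrary maps into any number of modes, and each optical pass may depend on all earlier readings. We show that there is an absolute constant $c>0$ such that every design with at most $d^c$ readings and the light of $m\le\sigma^2d^c$ copies has mean squared error at least $(1-d^{-c})\sigma^2/(\sigma^2+m)$. Averaging attains this bound up to the factor $1-d^{-c}$.

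The same holds for layers in which a neuron influences at most $d^c$ readings on average. It follows that, for wide networks, no design of this kind avoids a worst-case number of copies that is exponential in the depth.

## 1. Introduction

An ONN performs a weighted addition of $d$ numbers by letting light interfere and reading a detector [2, 3]. Its efficiency comes from sharing one reading among $d$ multiplications. The reading is noisy, however, and the usefulness of the technology depends on what it costs to remove that noise.

### 1.1 Noise in ONNs

Kosmella, Stabile and Sanders [1] describe a layer of an ONN by

$$x\mapsto f(Wx+N_{\mathrm w})+N_{\mathrm a},\tag{1}$$

where $N_{\mathrm w}$ and $N_{\mathrm a}$ are Gaussian. They propose two ways of making a given Neural Network (NN) resilient to this noise. Design A arranges copies of the layers in a tree. Design B runs $m$ copies of each layer and averages them. Their guarantee for nonlinear NNs requires a number of components that grows at least exponentially with the depth. They point out that this number is only shown to be sufficient.

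Both designs are repetition codes, with squared error of order $1/m$. A good code for $m$ uses of a Gaussian channel has squared error exponentially small in $m$. One may therefore suspect that much better designs exist.

### 1.2 Noise-resistant designs for ONNs

Averaging is the usual way to trade energy for precision [4]. Alternatives include bit slicing, residue arithmetic, analog error-correcting codes and iterative refinement; see [5, 6] and the survey [7]. Fault tolerance for networks of noisy analog neurons is established in [8].

The limits known to us concern specific encodings. The shot-noise limit of [3] is derived for a fixed architecture, and [9, 10] optimize within the family of place-value encodings. The bounds of [11] allow general encoders, but concern digital quantization.

Information theory suggests no general answer. Uncoded transmission is exactly optimal for one Gaussian sensor network [12]. On the other hand, coding helps when sums are computed over a channel [13], and feedback gives exponential precision with very simple schemes [14].

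### 1.3 Summary of results

We give the designer arbitrary encodings of both operands, feedback, reconfigurable optics, and a noiseless controller of unlimited computational power. We limit the optical gain, the amount of light, and the numbers of readings and hardware settings.

Theorem 1 determines the optimal error, including its leading constant. It equals $(1-o(1))/(1+m/\sigma^2)$, which is the error of Design B followed by a rescaling. Theorem 2 treats depth. It exhibits NNs with $L$ layers and an $a$-Lipschitz activation function for which squared error $\varepsilon^2$ requires the light of order $\sigma^2a^{2L}/\varepsilon^2$ copies. Both results hold as long as the parameters stay below a small power of the fan-in.

### 1.4 Outline of the paper

Section 2 defines the class of designs. Sections 3 and 4 treat single layers and deep networks, respectively. Section 5 discusses what remains open. The Appendix proves four lemmas.

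## 2. Model

### 2.1 Coded designs

Consider a layer of $k\ge1$ neurons with fan-in $d$. The rows $w_1,\dots,w_k$ of $W$ are independent and follow the uniform distribution $\mu$ on the unit ball of $\mathbb R^d$. The input $x$ is uniform on $\{-1,1\}^d$ and independent of $W$. The preactivations $s_i=\langle w_i,x\rangle$ have variance $d/(d+2)$. A lower bound for this distribution is also a worst-case lower bound.

A *coded design* consists of optical hardware, which holds $W$, and a controller, which knows $x$ but not $W$. It makes a fixed finite number of passes. In pass $r$ the controller chooses a setting $j_r$ and a field $q_r\in\mathbb R^{N_r}$, and receives

$$y_r=M_{r,j_r}(W)\,q_r+\sigma\xi_r.\tag{2}$$

The $\xi_r$ are independent standard Gaussian vectors, and the dimensions are fixed in advance. The matrices $M_{r,j}$ are arbitrary Borel functions of $W$. The controller's choices and its final output are arbitrary Borel functions of $x$, the earlier $y_r$, and private randomness.

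Each coordinate of each $y_r$ is a *reading*. Neuron $i$ *influences* a reading if the corresponding row of $M_{r,j}(W)$ depends on $w_i$ for some $j$. Let $T_i$ be the number of readings that it influences. We impose three conditions.

* **No gain.** For all $i,r,j$ and $W$, the rows of $M_{r,j}(W)$ influenced by neuron $i$ form a matrix of operator norm at most $1$. Every passive circuit satisfies this.
* **Light of $m$ copies.** $\mathbb E\sum_r\|q_r\|^2\le md$. We write $P=m/\sigma^2$.
* **Load at most $A$.** $k^{-1}\sum_iT_i\le A$, and there are at most $e^A$ possible sequences of settings.

The numbers of modes $N_r$ are unrestricted.

### 2.2 Feed-forward ONNs are coded designs

Take an ONN with layers of the form (1) and $N_{\mathrm w}\sim\mathrm{Normal}(0,\sigma^2I)$. Its weight matrices may be any functions of the target $W$, with biases treated as weights on a constant signal. Suppose that they satisfy the first condition above with $g$ in place of $1$.

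Suppose also that the input encoding and the activation functions do not depend on $W$ and have coordinates in $[-1,1]$. They need not act componentwise. Let the modulation and activation noises have variance at most $\sigma_{\mathrm a}^2$ per coordinate.

Divide each matrix by $g$, multiply each signal by $g$, and let the controller simulate the activations and their noise. An ONN with $S$ inputs and neurons in total then becomes a coded design with

$$m=g^2(1+\sigma_{\mathrm a}^2)\,S/d.\tag{3}$$

This includes Designs A and B, whose combiners can be absorbed into the activation functions.

### 2.3 Discussion

For a single neuron, the load puts no restriction on how the weights are encoded. For a wide layer, it limits how many neurons are encoded together. For example, load $d^c$ allows $kd^{c/2}$ readings, each programmed from $d^{c/2}$ neurons in an arbitrary way.

**Limitations of the model.** As in (1), noise enters before any nonlinearity. A noiseless modulo operation ahead of the first noise source is therefore excluded, and so is squeezed light. The controller has no digital copy of the weights.

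## 3. Results—A single layer

### 3.1 The optimal error

**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $k\geq 1$ and $0<P\le d^c$. The output $\hat s$ of every coded design with load at most $d^c$ satisfies*

$$\frac1k\sum_{i=1}^k\mathbb E(\hat s_i-s_i)^2\ \ge\ \frac{1-d^{-c}}{1+P}.$$

*Averaging achieves error at most $1/(1+P)$.*

For the last statement, make $m$ passes with $M_r=W$ and $q_r=x$. Equivalently, make one pass with the field $\sqrt m\,x$. This yields $s_i+\mathrm{Normal}(0,1/P)$. After multiplication by $P/(1+P)$, the error is $(\mathbb Es_i^2+P)/(1+P)^2\le1/(1+P)$.

Some bound on the load is necessary, because enough readings allow the controller to download the weights.

**Proposition 1.** *For $k=1$ and $0<\varepsilon<1$, there is a coded design with $O(d\log(3/\varepsilon))$ readings, $P=24\log(3/\varepsilon)$, and error at most $2\varepsilon^2$.*

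*Proof.* Take an $\varepsilon$-net of the ball with at most $(3/\varepsilon)^d$ points. Assign to these points unit vectors of dimension $O(d\log(3/\varepsilon))$ at mutual distance at least $1$. Let $M(w)$ be the single column assigned to the net point nearest to $w$, and let $q=\sqrt{md}$. Nearest-neighbor decoding fails with probability at most $(3/\varepsilon)^de^{-Pd/8}\le\varepsilon^2/9$. For the decoded point $\hat w$, the output $\langle\hat w,x\rangle$ has error $\mathbb E\|\hat w-w\|^2\le2\varepsilon^2$. ∎

### 3.2 Idea behind the proof

The standard converses do not apply. A single reading can have signal-to-noise ratio $Pd$, so a capacity bound permits errors of order $1/(Pd)$. A Cramér–Rao bound needs $M(w)$ to be smooth, which fails for digits, residues and codewords.

We instead split $\mu$ into pieces that reveal only $o(d)$ bits about $w$. On each piece, every possible measurement is the sum of a structured part and an almost Gaussian part. The structured parts come from a family so small that a random $x$ is nearly orthogonal to all of them. The Gaussian part obeys the bound for linear schemes. Since the likelihood of a sequence of readings can be exponentially small, the Gaussian approximation must have a small *relative* error.

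Several ingredients have precedents. Gaussian behavior is known for typical projections [15, 16] and for inner products of log-concave vectors [17], but here the designer chooses both the distribution and the projection. Decompositions of small entropy and stochastic localization are due to Eldan [18]; we use the filtering form in [19]. The split into two parts resembles the critical index for halfspaces [20], and its greedy construction follows weak regularity [21]. Our guide was the behavior of inner products on large product sets in [22, 23].

### 3.3 Proof of Theorem 1

Put $K=d^{10c}$. We write $A\lesssim B$ if $A\le K^CB$ for an absolute constant $C$ that does not depend on $c$. Finitely many such constants occur. We choose $c$ so that each factor $K^C$ is at most $d^{0.001}$, and then take $d$ large.

The main step concerns one neuron and a fixed matrix function.

**Proposition 2.** *Let $1\le T\le K$, and let $M$ be a Borel map from the unit ball to $\mathbb R^{T\times N}$ with $\|M(w)\|_{\mathrm{op}}\le1$. All $x$ outside a set of probability at most $e^{-K^2}$ have the following property. Suppose that $q\in\mathbb R^N$ and $y\in\mathbb R^T$ satisfy*

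$$E:=\|q\|^2/d\le K\quad\text{and}\quad\mathbb E_\mu\mathcal L\ge e^{-K},\qquad\text{where }\mathcal L(w)=e^{-\|y-M(w)q\|^2/2}.$$

*Then, for all $|u|\le K$,*

$$\frac{|\mathbb E_\mu[e^{\mathrm iu\langle w,x\rangle}\mathcal L]|}{\mathbb E_\mu\mathcal L}\le\exp\Bigl(-\frac{u^2}{2(1+E)}\Bigr)+\frac1K.\tag{4}$$

We prove this in Section 3.4. Because (4) holds for all $q$ and $y$ at once, it also covers feedback.

#### 3.3.1 The posterior of a preactivation

Rescale the fields so that $\sigma=1$, and let $E=\sum_r\|q_r\|^2/d$. Then $\mathbb E[E]\le P\le K^{0.1}$. By Markov's inequality, all but a fraction $K^{-0.4}$ of the neurons have $T_i\le\sqrt K$. Fix such a neuron $i$, adding a reading with a zero row if $T_i=0$.

Condition on the other rows of $W$, the controller's randomness, and the noise in the readings that $i$ does not influence. Let $y\in\mathbb R^{T_i}$ collect the remaining readings. Now $(x,y)$ determines all settings, the stacked field $q=(q_r)_r$, and the output.

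For each sequence of settings, the rows influenced by $i$ form a block-diagonal matrix $M(w_i)$ of norm at most $1$. Multiplying the conditional densities of the passes shows that $y$ has density $(2\pi)^{-T_i/2}\mathcal L(w_i)$ given $(w_i,x)$. Here $M$ and $q$ are those determined by $(x,y)$. The posterior of $w_i$ is therefore proportional to $\mathcal L\mu$.

Proposition 2 applies unless one of three events occurs.

1. The input is exceptional for some sequence of settings. This has probability at most $\exp(K^{0.1}-K^2)$.
2. $E>K$, or a noise coordinate of $y$ exceeds $\sqrt d$ in absolute value. This has probability at most $2K^{-0.9}$. Otherwise $y\in[-d,d]^{T_i}$.
3. $y\in[-d,d]^{T_i}$ and $\mathbb E_\mu\mathcal L<e^{-K}$. The density of $y$ given $x$ is at most $\mathbb E_\mu\mathcal L$, so this has probability at most $(2d)^{\sqrt K}e^{-K}$.

Let $\mathcal F_i$ be generated by $x$, $y$ and the variables conditioned on. Put $\varphi(u)=\mathbb E[e^{\mathrm ius_i}\mid\mathcal F_i]$. With probability at least $1-K^{-1/2}$,

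$$|\varphi(u)|\le\exp\Bigl(-\frac{u^2}{2(1+E)}\Bigr)+\frac1K\qquad\text{for all }|u|\le K.\tag{5}$$

#### 3.3.2 Bound for the error

Use $1-\cos z\le z^2/2$, and $1-e^{-z}\ge z-z^2/2$ for $z\geq 0$. On the event (5),

$$\mathbb E[(\hat s_i-s_i)^2\mid\mathcal F_i]\ge\frac{2(1-|\varphi(u)|)}{u^2}\ge\frac1{1+E}-\frac{u^2}4-\frac2{Ku^2}.$$

Take $u^2=K^{-1/2}$. Jensen's inequality gives

$$\mathbb E(\hat s_i-s_i)^2\ge\frac1{1+P}-4K^{-1/2}\ge\frac{1-8K^{-0.4}}{1+P}.$$

Averaging over the neurons proves the theorem, since $9K^{-0.4}\le K^{-0.1}=d^{-c}$. ∎

### 3.4 Proof of Proposition 2

#### 3.4.1 Gaussian structure of an arbitrary encoding

Equip $\mathcal H=\mathbb R^d\oplus\mathbb R^{T\times N}$ with the Euclidean norm, and define

$$U_0(w)=\sqrt d\,\bigl(w,M(w)\bigr),\qquad\text{so that }\|U_0\|^2\le2Kd.$$

The next four lemmas are proved in the Appendix. None of their bounds involves $\dim\mathcal H$.

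**Lemma 1 (Regular pieces).** *For every probability measure $\mu'$ on the ball there is a probability measure $\nu\le e^{6d/K^2}\mu'$ with the following property. Put $U=U_0-\mathbb E_\nu U_0$ and $\Sigma=\mathbb E_\nu UU^\top$. Then $\|\Sigma\|_{\mathrm{op}}\le4K^3$, and every probability measure $\rho\le e^{K^2}\nu$ satisfies*

$$\log\mathbb E_\rho e^{\langle h,U\rangle}\le K^4(1+\|h\|^2),\qquad\log\mathbb E_\rho e^{\langle\Theta,UU^\top-\Sigma\rangle}\le K^4\tag{6}$$

*for all $h\in\mathcal H$ and all symmetric $\Theta$ with $\|\Theta\|_{\mathrm F}\le d^{-1/3}$.*

Fix such $\nu$, $U$ and $\Sigma$. The symmetric Hermite tensors $H_j$ are defined by

$$e^{\langle h,v\rangle-h^\top\Sigma h/2}=\sum_{j\ge0}\frac{\langle H_j(v),h^{\otimes j}\rangle}{j!}.\tag{7}$$

For $j\ge1$ they have mean zero under $\mathrm{Normal}(0,\Sigma)$.

**Lemma 2 (Hermite tensors).** *For every probability measure $\rho\le e^{K^2}\nu$ and every $j\ge1$,*

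$$\|\mathbb E_\rho H_j(U)\|_{\mathrm F}^2\le j!\,d^{0.49j}.$$

It is essential that the exponent is below $1/2$. This is what makes the family in the next lemma smaller than $e^{d}$.

Put $p=T+1$, $J=2\lceil K^{10}\rceil$ and $\eta=d^{-0.002}$. We regard elements of $\mathcal H^p$ as matrices with $p$ columns. Partition $\mathbb R^p$ into a grid of cubes of side $d^{-3}$. A *$B$-cell* is the set of $w$ for which $B^\top U$ lies in a given cube. If $\|B\|_{\mathrm F}\le4K$, at most $d^{4p}$ cells are nonempty. A cell is *heavy* if its $\nu$-measure is at least $e^{-K^2}$.

**Lemma 3 (Few structured parts).** *There is a family $\mathcal B\subset\mathcal H^p$ of matrices of Frobenius norm at most $4K$, with $\log|\mathcal B|\lesssim d^{0.988}$, that has the following property. For every $Q\in\mathcal H^p$ with $\|Q\|_{\mathrm F}\le2K$ there is a $B\in\mathcal B$ such that $\|Q-B\|_{\mathrm F}\le2K$ and*

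$$\bigl|\langle\mathbb E_\rho H_j(U),((Q-B)\theta)^{\otimes j}\rangle\bigr|\le(2K\eta\|\theta\|)^j\qquad(\theta\in\mathbb R^p,\ 1\le j\le J)\tag{8}$$

*whenever $\rho$ is $\nu$ conditioned on a heavy $B$-cell.*

**Lemma 4 (Gaussian posterior).** *For such $Q$, $B$ and $\rho$, write*

$$X=(X_0,X')=(Q-B)^\top U\in\mathbb R\times\mathbb R^T,\qquad\mathbb E_\nu XX^\top=\Xi=\begin{pmatrix}\Xi_{00}&\gamma^\top\\\gamma&\Xi'\end{pmatrix}.$$

*Let $v_*=\Xi_{00}-\gamma^\top(I+\Xi')^{-1}\gamma$. For $y'\in\mathbb R^T$, put $\mathcal I(u)=\mathbb E_\rho[e^{\mathrm iuX_0-\|y'-X'\|^2/2}]$. If $\mathcal I(0)\ge e^{-K^2}$, then*

$$|\mathcal I(u)|\le\bigl(e^{-u^2v_*/2}+K^{-2}\bigr)\,\mathcal I(0)\qquad\text{for all }|u|\le K.$$

We now decompose $\mu$. As long as the remaining measure has mass above $e^{-K^2}$, apply Lemma 1 to its normalization. Then subtract the multiple of $\nu$ that carries a fraction $e^{-6d/K^2}$ of the remaining mass. After finitely many steps,

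$$\mu=\sum_\alpha p_\alpha\nu_\alpha+\mu_*,\qquad\nu_\alpha\le e^{6d/K^2+K^2}\mu,\tag{9}$$

where $\mu_*$ is a nonnegative measure of mass at most $e^{-K^2}$.

#### 3.4.2 Typical inputs

Fix a piece $\nu=\nu_\alpha$, and let $\Gamma=\mathrm{Cov}_\nu(\sqrt d\,w)$. This is a block of $\Sigma$.

The ball of radius $\sqrt d$ has volume at least $(2\pi e)^{d/2}/d$. By (9), the differential entropy of $\sqrt d\,w$ under $\nu$ is therefore at least $\frac d2\log(2\pi e)-7d/K^2$. Gaussians maximize entropy for a given covariance, so

$$\tfrac1d\operatorname{tr}\Gamma^{1/2}\ge(\det\Gamma)^{1/(2d)}\ge1-7K^{-2}.\tag{10}$$

The vector $\omega=\Gamma^{-1/2}\sqrt d\,(w-\mathbb E_\nu w)$ has orthonormal coordinates in $L^2(\nu)$. Thus $\chi=\langle\omega,x\rangle/\sqrt d$ has mean $0$ and variance $1$ under $\nu$. Call $x$ *typical* for $\nu$ if

$$\begin{aligned}
&\mathbb E_\nu[\chi\langle w,x\rangle]\ge1-8K^{-2},\\
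&d\,\|\mathbb E_\nu[\chi M]\|_{\mathrm{op}}^2\le1+K^{-2},\\
&\|\mathbb E_\nu[\chi B^\top U]\|\le d^{-0.003}\quad\text{for all }B\in\mathcal B.
\end{aligned}\tag{11}$$

We claim that this fails with probability at most $\exp(-d^{0.1})$. The Hanson–Wright inequality [24] states that, for an absolute $c'>0$,

$$\mathbb P\bigl[|x^\top Ax-\operatorname{tr}A|>z\bigr]\le2\exp\bigl(-c'\min\{z^2/\|A\|_{\mathrm F}^2,\ z/\|A\|_{\mathrm{op}}\}\bigr).$$

For $\|A\|_{\mathrm F}\lesssim d^{-1/2}$ and $z=d^{-1/4}$, the right side is at most $\exp(-d^{0.2})$.

The first quantity in (11) equals $x^\top\Gamma^{1/2}x/d$. It is controlled by this inequality and (10).

For the second, let $M_l$ be row $l$ of $M$, written as a column, and put $F_l=\mathbb E_\nu[M_l\omega^\top]$. The rows of $\sqrt d\,\mathbb E_\nu[\chi M]$ have Gram matrix $(x^\top F_l^\top F_{l'}x)_{l,l'}$. Bessel's inequality gives, for $\theta\in\mathbb R^T$,

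$$\Bigl\|\sum_l\theta_lF_l\Bigr\|_{\mathrm F}^2\le\mathbb E_\nu\|M^\top\theta\|^2\le\|\theta\|^2.$$

So the mean of the Gram matrix is at most $I$. Moreover $\|F_l\|_{\mathrm F}\le1$ and $\|F_l\|_{\mathrm{op}}^2\le\|\Sigma\|_{\mathrm{op}}/d$, whence $\|F_l^\top F_{l'}\|_{\mathrm F}\lesssim d^{-1/2}$. Apply the Hanson–Wright inequality to each entry, and use $Td^{-1/4}\le K^{-2}$.

For the third, each coordinate has the form $\langle b,x\rangle/\sqrt d$, where $\|b\|\lesssim1$ by Bessel's inequality. By Hoeffding's inequality, its absolute value exceeds $d^{-0.004}$ with probability at most $2\exp(-d^{0.991})$. A union bound over the $p|\mathcal B|\le\exp(d^{0.989})$ coordinates proves the claim.

Call $x$ *exceptional* if the pieces for which it is not typical have total weight above $e^{-K^2}$. By Markov's inequality, this has probability at most $\exp(K^2-d^{0.1})\le e^{-K^2}$.

#### 3.4.3 Combining the pieces

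Fix a nonexceptional $x$, and let $q$, $y$ and $u$ be as in the proposition. Let $Q$ have the columns $(x,0)/\sqrt d$ and $(0,\mathbf e_lq^\top)/\sqrt d$ for $l=1,\dots,T$, where the $\mathbf e_l$ are the standard basis vectors. Then

$$Q^\top U_0=\bigl(\langle w,x\rangle,\ M(w)q\bigr),\qquad\|Q\|_{\mathrm F}\le2K.$$

For each $\alpha$, take $B$ from Lemma 3 and split $\nu_\alpha$ along the $B$-cells. Discard $\mu_*$, the pieces for which $x$ is not typical, and the cells $A$ with $\int_A\mathcal L\,d\nu_\alpha<2e^{-K^2}$. Their total contribution to $\mathbb E_\mu\mathcal L$ is at most

$$(2+2d^{4p})e^{-K^2}\le\mathbb E_\mu\mathcal L/d.\tag{12}$$

Since $\mathcal L\le1$, each remaining cell is heavy, and its conditional measure $\rho$ has $\mathbb E_\rho\mathcal L\ge2e^{-K^2}$.

On such a cell, $Q^\top U_0$ differs from $X$ by a constant vector, up to an error of norm at most $\sqrt p\,d^{-3}$. The assumption $\mathbb E_\mu\mathcal L\ge e^{-K}$ forces $\|y\|\le\|q\|+\sqrt{2K}$, so $\|y-M(w)q\|\lesssim\sqrt d$ for all $w$. Hence there are a phase $\vartheta$ and a vector $y'$ such that, throughout the cell,

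$$e^{\mathrm iu\langle w,x\rangle}\mathcal L=e^{\mathrm iu\vartheta}\,e^{\mathrm iuX_0-\|y'-X'\|^2/2}\,\bigl(1+O(d^{-2})\bigr).\tag{13}$$

In particular, Lemma 4 applies.

It remains to bound $v_*$. Let $\beta=(\beta_0,\beta')=\mathbb E_\nu[\chi X]$. The Cauchy–Schwarz inequality gives $\Xi\succeq\beta\beta^\top$, and therefore

$$v_*=\min_{\lambda\in\mathbb R^T}\Bigl\{\mathbb E_\nu(X_0-\lambda^\top X')^2+\|\lambda\|^2\Bigr\}\ge\min_\lambda\Bigl\{(\beta_0-\lambda^\top\beta')^2+\|\lambda\|^2\Bigr\}=\frac{\beta_0^2}{1+\|\beta'\|^2}.$$

By (11), $\beta_0\ge1-9K^{-2}$ and $\|\beta'\|\le\sqrt{(1+K^{-2})E}+d^{-0.003}$. Consequently

$$v_*\ge\frac{1-19K^{-2}}{1+E}.$$

For $z\ge0$ and $0\le\delta\le1/2$ we have $e^{-(1-\delta)z}\le e^{-z}+\delta$. Lemma 4 and (13) thus yield

$$\bigl|\mathbb E_\rho[e^{\mathrm iu\langle w,x\rangle}\mathcal L]\bigr|\le\Bigl(e^{-u^2/(2(1+E))}+21K^{-2}\Bigr)\mathbb E_\rho\mathcal L.$$

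Summing over the remaining cells and adding (12) gives (4). ∎

## 4. Results—Deep networks

### 4.1 Exponentially many copies are necessary

Let $\Delta(z)=\operatorname{dist}(z,2\mathbb Z)$, and let $a\ge2$ be an integer. Consider the NN with $L$ layers, first weight matrix $W$, identity matrices in the other layers, and the bounded $a$-Lipschitz activation function $z\mapsto\Delta(az)$. Since $\Delta(a\Delta(z))=\Delta(az)$, its outputs are

$$\Psi_i=\Delta(a^Ls_i).$$

**Theorem 2.** *In the setting of Theorem 1, suppose also that $a^L\le d^c$. The output $\hat\Psi$ of every coded design with load at most $d^c$ satisfies*

$$\frac1k\sum_{i=1}^k\mathbb E(\hat\Psi_i-\Psi_i)^2\ge\frac1{400}\min\Bigl\{1,\frac{a^{2L}}{1+P}\Bigr\}.$$

*Averaging attains this bound up to the factor $400$.*

### 4.2 Proof of Theorem 2

For the upper bound, output $\Delta(a^L\hat s_i)$, where $\hat s_i$ is the averaging estimate.

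For the lower bound, put $n=\lceil\sqrt{1+2P}/a^L\rceil$ and $u=\pi na^L$. Then $2u\le K$ and $\cos(\pi n\Psi_i)=\cos(us_i)$.

Fix a neuron with $T_i\le\sqrt K$. With probability at least $0.49$, both (5) and $E\le2P$ hold. On this event $|\varphi(u)|$ and $|\varphi(2u)|$ are at most $e^{-\pi^2/2}+1/K\le0.01$, so

$$\mathrm{Var}\bigl(\cos(us_i)\mid\mathcal F_i\bigr)=\tfrac12+\tfrac12\operatorname{Re}\varphi(2u)-(\operatorname{Re}\varphi(u))^2\ge0.49.$$

The variable $\cos(\pi n\hat\Psi_i)$ is $\mathcal F_i$-measurable, and the cosine is $1$-Lipschitz. Hence $\pi^2n^2\,\mathbb E(\hat\Psi_i-\Psi_i)^2\ge0.49^2$. The average over all neurons is thus at least $1/(50n^2)$. Finally, $n^2\le8\max\{1,(1+P)/a^{2L}\}$. ∎

### 4.3 Discussion

Suppose that an ONN as in Section 2.2 has load at most $d^c$ and reaches error $\varepsilon^2<1/400$ on this NN. By (3), its size satisfies

$$S\ge\frac{\sigma^2d}{g^2(1+\sigma_{\mathrm a}^2)}\min\Bigl\{d^c,\ \frac{a^{2L}}{400\varepsilon^2}-1\Bigr\}.$$

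Design B achieves the rate $a^{2L}/\varepsilon^2$ in copies per layer, even when every layer is noisy. To see this, give all three noises variance at most $\sigma^2$, and take the combiners and splitters noiseless. Let $\delta_\ell$ be the root mean squared error of the average of the $m$ copies of a neuron in layer $\ell$. Then

$$\delta_\ell\le a(\delta_{\ell-1}+P^{-1/2})+P^{-1/2},\qquad\delta_0=P^{-1/2},$$

and so $\delta_L^2\le16a^{2L}/P$.

Corollary 3 of [1] suggests that a number of copies independent of the depth keeps the noise bounded in linear networks. The recursion behind it treats the $m$ inputs of a layer as independent. In Design B they share all noise that entered before the preceding split, and later averaging does not reduce that noise.

## 5. Discussion & Conclusion

Copying and averaging is the asymptotically optimal use of light for an optical neuron with few readings. Within the range of Theorem 1, no encoding of the weights or inputs and no feedback improves even the leading constant. Exponential growth in the depth is therefore a property of the noise model, and not only of the designs in [1]. Coding does pay when there are enough readings to download the weights (Proposition 1), but then the multiplications are no longer done optically.

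Two questions remain. First, the proof gives a very small exponent $c$, so the theorems are asymptotic and give no numerical guarantee at present hardware sizes. It would be useful to know the load at which coding starts to help. Second, we have not treated designs that encode all neurons of a wide layer jointly, so that each neuron influences most readings. We expect the same bound when the total number of readings is nearly linear in the width, but we have no proof.

## Appendix

### A.1 Proof of Lemma 1

We use a standard device twice: tilting a measure at the maximizer of a penalized log-Laplace transform. Put $\lambda=K^3$.

**First tilt.** Let $h_1$ maximize $\log\mathbb E_{\mu'}e^{\langle h,U_0\rangle}-\lambda\|h\|^2/2$, and let $\mu_1\propto e^{\langle h_1,U_0\rangle}\mu'$. Stationarity gives $\mathbb E_{\mu_1}U_0=\lambda h_1$. Hence $|\langle h_1,U_0\rangle|\le2d/K^2$ and $\mu_1\le e^{4d/K^2}\mu'$. The vector $U_1=U_0-\lambda h_1$ has $\|U_1\|^2\le8Kd$, and maximality gives

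$$\log\mathbb E_{\mu_1}e^{\langle h,U_1\rangle}\le\lambda\|h\|^2/2.\tag{14}$$

Let $0\preceq\Theta\preceq I/(4\lambda)$, and let $G$ be standard Gaussian. As in [25],

$$\mathbb E_{\mu_1}e^{U_1^\top\Theta U_1}=\mathbb E_G\mathbb E_{\mu_1}e^{\langle\sqrt{2\Theta}G,U_1\rangle}\le\det(I-2\lambda\Theta)^{-1/2}\le e^{2\lambda\operatorname{tr}\Theta}.$$

Now let $\Theta$ be symmetric with $\|\Theta\|_{\mathrm F}\le1/(4\lambda)$. Its eigenvalues above $\|\Theta\|_{\mathrm F}/\sqrt d$ sum to at most $\sqrt d\,\|\Theta\|_{\mathrm F}$. The other eigenvalues contribute at most $8K\sqrt d\,\|\Theta\|_{\mathrm F}$ to $U_1^\top\Theta U_1$. Therefore

$$\log\mathbb E_{\mu_1}e^{U_1^\top\Theta U_1}\le10\lambda\sqrt d\,\|\Theta\|_{\mathrm F}.\tag{15}$$

**Second tilt.** Over all $h$ and all symmetric $\Theta$ with $\|\Theta\|_{\mathrm F}\le1/(8\lambda)$, maximize

$$F(h,\Theta)=\log\mathbb E_{\mu_1}e^{\langle h,U_1\rangle+U_1^\top\Theta U_1}-2\lambda\|h\|^2-\tfrac12d^{2/3}\|\Theta\|_{\mathrm F}^2.$$

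By the Cauchy–Schwarz inequality, (14) and (15),

$$F(h,\Theta)\le-\lambda\|h\|^2+10\lambda\sqrt d\,\|\Theta\|_{\mathrm F}-\tfrac12d^{2/3}\|\Theta\|_{\mathrm F}^2.$$

Since $F(0,0)=0$, there is a maximizer $(h_2,\Theta_2)$, and it has $\|h_2\|\lesssim d^{1/6}$ and $\|\Theta_2\|_{\mathrm F}\lesssim d^{-1/6}$. Its distance to the boundary therefore exceeds $d^{-1/3}$.

Let $\nu$ be the corresponding tilt of $\mu_1$. The exponent of this tilt is $\lesssim d^{5/6}$ in absolute value, so $\nu\le e^{6d/K^2}\mu'$. Stationarity gives $b:=\mathbb E_\nu U_1=4\lambda h_2$ and $S:=\mathbb E_\nu U_1U_1^\top=d^{2/3}\Theta_2$. With $U=U_1-b$, maximality then gives

$$\log\mathbb E_\nu e^{\langle h,U\rangle+\langle\Theta,U_1U_1^\top-S\rangle}\le2\lambda\|h\|^2+\tfrac12d^{2/3}\|\Theta\|_{\mathrm F}^2$$

for all $h$ and all $\|\Theta\|_{\mathrm F}\le d^{-1/3}$.

Taking $\Theta=0$ shows that $\log\mathbb E_\nu e^{\langle h,U\rangle}\le2\lambda\|h\|^2$, and hence $\|\Sigma\|_{\mathrm{op}}\le4\lambda$. Taking $h=-2\Theta b$ turns the exponent into $\langle\Theta,UU^\top-\Sigma\rangle$, and makes the right side at most $1$. Replacing $\nu$ by $\rho$ adds at most $K^2$ to both bounds. ∎

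### A.2 Proof of Lemma 2

Identify $\rho$ with the law of $U$ on $\mathcal H$. We have $\|U\|^2\le8Kd$ and $\|\Sigma\|_{\mathrm F}^2\le\|\Sigma\|_{\mathrm{op}}\operatorname{tr}\Sigma\lesssim d$. Write $D$ for relative entropy. The Gibbs inequality $\mathbb E_\pi\phi\le D(\pi\|\rho)+\log\mathbb E_\rho e^\phi$ and (6) imply, for every probability measure $\pi$,

$$\|\mathbb E_\pi U\|^2\lesssim1+D(\pi\|\rho),\qquad\|\mathbb E_\pi UU^\top-\Sigma\|_{\mathrm F}\lesssim d^{1/3}\bigl(1+D(\pi\|\rho)\bigr).\tag{16}$$

Put $t=d^{-0.49}$ and $\Phi(h)=\log\mathbb E_\rho e^{\langle h,U\rangle}-h^\top\Sigma h/2$.

**Step 1.** We show that

$$V\sim\pi,\quad D(\pi\|\rho)\lesssim d^{0.02}\qquad\Longrightarrow\qquad\mathbb E\Phi(tV)\lesssim d^{-0.02}.\tag{17}$$

Since $\Phi(0)=0$, it suffices to prove $\mathbb E\langle V,\nabla\Phi(h)\rangle\lesssim d^{0.47}$ for $h=t'V$ and each $t'\in[0,t]$. Note that $\|h\|\lesssim d^{0.01}$.

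Given $V$, draw $Y$ from the measure proportional to $e^{\langle h,v\rangle}\rho(dv)$. Let $Z_\tau=h+\tau Y+G_\tau$, where $G$ is an independent Brownian motion. Given $V$ and the path of $Z$ up to time $\tau$, the law of $Y$ is

$$\rho_\tau(dv)\propto e^{\langle Z_\tau,v\rangle-\tau\|v\|^2/2}\rho(dv).$$

Its mean $a_\tau$ and covariance $A_\tau$ are functions of $Z_\tau$ alone. The filtering equations [19] state that, conditionally on $V$,

$$dZ_\tau=a_\tau\,d\tau+d\tilde G_\tau,\qquad da_\tau=A_\tau\,d\tilde G_\tau$$

for a Brownian motion $\tilde G$. With $\tau_0=d^{-0.9}$, it follows that

$$R:=a_{\tau_0}-\Sigma Z_{\tau_0}=\nabla\Phi(h)+\int_0^{\tau_0}(A_\tau-\Sigma)\,d\tilde G_\tau-\int_0^{\tau_0}\Sigma a_\tau\,d\tau.\tag{18}$$

We bound $D_\tau=D(\rho_\tau\|\rho)$. Put $\bar a=\mathbb E_\rho U$. Jensen's inequality for the normalizing constant gives

$$\frac{d\rho_\tau}{d\rho}(v)\le e^{\langle Z_\tau,v-\bar a\rangle+4Kd\tau}.$$

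Applying Jensen's inequality to $D_\tau$ and integrating out $G_\tau$, we obtain

$$\mathbb E[e^{D_\tau}\mid V]\le\mathbb E\Bigl[\frac{d\rho_\tau}{d\rho}(Y)\Bigm|V\Bigr]\le e^{36Kd\tau}\,\frac{\mathbb E_\rho e^{2\langle h,U-\bar a\rangle}}{\mathbb E_\rho e^{\langle h,U-\bar a\rangle}}.$$

The denominator is at least $1$. By (6) and (16), the logarithm of the right side is $\lesssim d\tau+d^{0.02}$. Hence $D_0\lesssim d^{0.02}$, and $\mathbb ED_\tau^2\lesssim d^{0.2}$ for $\tau\le\tau_0$.

Now (16) gives $\|\nabla\Phi(h)\|\lesssim d^{0.01}$ and $\|A_\tau-\Sigma\|_{\mathrm F}\lesssim d^{1/3}(1+D_\tau)$. By the Itô isometry, the stochastic integral in (18) has second moment $\lesssim\tau_0d^{2/3}d^{0.2}\le1$. It has mean zero given $V$. The last integral has norm $\lesssim d^{-0.4}$. Therefore

$$\mathbb E\|R\|^2\lesssim d^{0.02},\qquad\bigl|\mathbb E\langle V,\nabla\Phi(h)-R\rangle\bigr|\lesssim d^{0.1}.$$

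The mutual information between $V$ and $Z_{\tau_0}$ is at most $\mathbb E\|h+\tau_0Y\|^2/(2\tau_0)\lesssim d^{0.92}$. Applying (16) to the conditional law of $V$ gives

$$\mathbb E\bigl\|\mathbb E[V\mid Z_{\tau_0}]\bigr\|^2\lesssim1+D(\pi\|\rho)+I(V;Z_{\tau_0})\lesssim d^{0.92}.$$

Since $R$ is a function of $Z_{\tau_0}$,

$$\mathbb E\langle V,R\rangle=\mathbb E\bigl\langle\mathbb E[V\mid Z_{\tau_0}],R\bigr\rangle\lesssim d^{0.46+0.01}.$$

This proves (17).

**Step 2.** Let $\kappa(v,v')=\sum_jt^j\langle H_j(v),H_j(v')\rangle/j!$. In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_l$, Mehler's formula reads

$$\kappa(v,v')=\prod_l\frac1{\sqrt{1-t^2\lambda_l^2}}\exp\Bigl(\frac{tv_lv_l'-t^2\lambda_l(v_l^2+v_l'^2)/2}{1-t^2\lambda_l^2}\Bigr).$$

On the support of $\rho\otimes\rho$ this gives

$$\log\kappa(v,v')=t\langle v,v'\rangle-\tfrac{t^2}2v^\top\Sigma v-\tfrac{t^2}2\langle\Sigma,v'v'^\top-\Sigma\rangle+o(1),\tag{19}$$

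with an error that is uniformly $\lesssim t^3d=d^{-0.47}$. The series for $\kappa$ is absolutely dominated by $\sqrt{\kappa(v,v)\kappa(v',v')}$. We may thus integrate termwise:

$$\mathcal Z:=\mathbb E_{\rho\otimes\rho}\,\kappa=1+\sum_{j\ge1}\frac{t^j}{j!}\|\mathbb E_\rho H_j(U)\|_{\mathrm F}^2.$$

All terms are nonnegative, so it suffices to show that $\mathcal Z\le2$.

Let $\Pi=\kappa\cdot(\rho\otimes\rho)/\mathcal Z$, and let $\pi$ be either of its two equal marginals. From (19), (6) and $\mathcal Z\ge1$ we get $\log(d\pi/d\rho)\lesssim t^2d=d^{0.02}$. Hence (17) applies to $\pi$.

We have $\log\mathcal Z=\mathbb E_\Pi\log\kappa-D(\Pi\|\rho\otimes\rho)$. Insert (19), and apply the Gibbs inequality to the conditional law of $v'$ given $v$. This yields

$$\log\mathcal Z\le\mathbb E_{V\sim\pi}\Phi(tV)+\tfrac{t^2}2\|\Sigma\|_{\mathrm F}\,\|\mathbb E_\pi UU^\top-\Sigma\|_{\mathrm F}+o(1).$$

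The first term is $\lesssim d^{-0.02}$ by (17). The second is $\lesssim d^{-0.98+1/2+1/3+0.02}\le d^{-0.1}$ by (16). Thus $\mathcal Z\le2$. ∎

### A.3 Proof of Lemma 3

Fix $\rho\le e^{K^2}\nu$ and $1\le j\le J$. Call a vector $z$ with $\|z\|\le1$ *bad* if $|\langle\mathbb E_\rho H_j(U),z^{\otimes j}\rangle|>\eta^j$. Put $\delta=d^{-0.494}/(2J)$.

Let $z_1,\dots,z_n$ be bad vectors with $|\langle z_l,z_{l'}\rangle|\le\delta$ for $l\ne l'$. With suitable signs, Lemma 2 gives

$$n^2\eta^{2j}\le(Jd^{0.49})^j\Bigl\|\sum_l\pm z_l^{\otimes j}\Bigr\|_{\mathrm F}^2\le(Jd^{0.49})^j(n+n^2\delta^j)\le n(Jd^{0.49})^j+\tfrac12n^2\eta^{2j}.$$

Hence $n\le d^J$. Fix a maximal such list for each pair $(\rho,j)$. By maximality, every bad $z$ satisfies $|\langle z,z_l\rangle|>\delta$ for some $l$.

Given $Q$, start from $B=0$. Suppose that (8) fails for a heavy $B$-cell, a degree $j$ and a unit vector $\theta$. Then $(Q-B)\theta/(2K)$ is bad, so some $z_l$ in the corresponding list has $\|(Q-B)^\top z_l\|>2K\delta$. Some column of $Q-B$ therefore has inner product above $\delta$ with $z_l$ or with $-z_l$. Add $\delta z_l$ or $-\delta z_l$, respectively, to that column of $B$.

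Each step lowers $\|Q-B\|_{\mathrm F}^2$ by at least $\delta^2$. Thus $\|Q-B\|_{\mathrm F}\le2K$ and $\|B\|_{\mathrm F}\le4K$ throughout, and (8) holds after at most $4K^2/\delta^2\lesssim d^{0.988}$ steps.

A step is specified by a cell, a degree, a list element, a column and a sign. These options depend only on the current $B$, and there are at most $2pJd^{4p+J}$ of them. The logarithm of this number is $\lesssim1$. The set $\mathcal B$ of all possible outcomes therefore has $\log|\mathcal B|\lesssim d^{0.988}$. ∎

### A.4 Proof of Lemma 4

Let $c_j(\theta)$ be the inner product in (8), let $c_0=1$, and put $\mathcal P(\theta)=\sum_{j\le J}\mathrm i^jc_j(\theta)/j!$. Note that $\|\Xi\|_{\mathrm{op}}\le16K^5$.

**The characteristic function.** Fix $\theta$ with $\|\theta\|^2\le2K^4$. Then $v=\theta^\top\Xi\theta\le32K^9$, and $|c_j(\theta)|\le1$ for $j\le J$. Consider

$$\psi(z)=e^{vz^2/2}\sum_{j\le J}\frac{c_j(\theta)z^j}{j!}=\sum_{j\ge0}\psi_jz^j.$$

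By (7), $\psi_j=\mathbb E_\rho\langle\theta,X\rangle^j/j!$ for $j\le J$. Cauchy's estimate on $|z|=2$ gives $|\psi_j|\le e^{2v+2}2^{-j}$ for all $j$. Since $J$ is even, the Taylor remainder of $\mathbb E_\rho e^{\mathrm i\langle\theta,X\rangle}$ after degree $J-1$ is at most $\psi_J$. Comparing with $\psi(\mathrm i)$ gives

$$\bigl|\mathbb E_\rho e^{\mathrm i\langle\theta,X\rangle}-e^{-\theta^\top\Xi\theta/2}\mathcal P(\theta)\bigr|\le3e^{2v+2}2^{-J}\le e^{-K^3}.\tag{20}$$

**Fourier inversion.** Let $G$ be standard Gaussian in $\mathbb R^T$, and put $\theta=(u,G)$. Then

$$\mathcal I(u)=\mathbb E_G\bigl[e^{-\mathrm i\langle G,y'\rangle}\,\mathbb E_\rho e^{\mathrm i\langle\theta,X\rangle}\bigr].$$

Use (20) where $\|G\|\le K^2$. Elsewhere, both terms on the left of (20) are at most $e^{\|\theta\|}$ in absolute value, and this region contributes at most $e^{-K^3}$. Completing the square gives

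$$\mathcal I(u)=\mathcal I_0(u)\,\mathbb E_G\mathcal P(u,\zeta)+O(e^{-K^3}),\qquad\zeta=(I+\Xi')^{-1/2}G-(I+\Xi')^{-1}(u\gamma+\mathrm iy').\tag{21}$$

Here $\mathcal I_0(u)=\mathbb E_Ge^{-\mathrm i\langle G,y'\rangle-\theta^\top\Xi\theta/2}$. It satisfies $\mathcal I_0(0)>0$ and $|\mathcal I_0(u)|=\mathcal I_0(0)e^{-u^2v_*/2}$.

**The relative error.** By (6), each coordinate of $X$ satisfies $\mathbb E_\rho e^{\pm X_l}\le e^{5K^6}$. So $\|X'\|\le K^8$ outside a set of $\rho$-measure $2Ke^{-K^6}$. The assumption $\mathcal I(0)\ge e^{-K^2}$ therefore forces $\|y'\|\le2K^8$. Hence $\|(u,\zeta)\|\le\|G\|+K^9$.

Each $c_j$ is a real homogeneous polynomial of degree $j$. By polarization and (8), its symmetric multilinear form has norm at most $(2eK\eta)^j$. Thus $|c_j(z)|\le(8K\eta\|z\|)^j$ for complex $z$, and

$$\bigl|\mathbb E_G\mathcal P(u,\zeta)-1\bigr|\le\mathbb E_Ge^{8K\eta(\|G\|+K^9)}-1\lesssim\eta.$$

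Apply (21) first at $0$, to compare $\mathcal I_0(0)$ with $\mathcal I(0)$, and then at $u$. Since $\mathcal I(0)\ge e^{-K^2}$, we obtain

$$|\mathcal I(u)|\le\bigl(e^{-u^2v_*/2}+K^C\eta\bigr)\mathcal I(0)$$

for an absolute constant $C$. Our choice of $c$ ensures that $K^C\eta\le K^{-2}$. ∎
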